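# Bounding Misclassification Bias with Pre-Treatment Periods: Difference-in-Differences under Stationary Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be learned about the average treatment effect on the treated (ATT) in a difference-in-differences design when the treatment is misclassified at unknown rates and no instrument, validation sample or second data source exists. Errors may run in both directions and may depend on the gain from treatment. We assume that most recorded controls are untreated and that, given a unit's gain and its true and recorded status, its untreated outcome changes are stationary around a common trend. The distribution of the shocks may depend on the gain. We determine the worst-case width of the identified set in a panel with $m$ pre-treatment periods. For bounded effects, the width for the aggregate effect is of exact order $1/m$. If the treated share is bounded below, the same holds for the ATT when small effects are rare. If instead effects lie between $b>0$ and $B$ in absolute value, the width for the ATT is of exact order $\{(B-b)/(B+b)\}^{m/2}$. Under further conditions on the characteristic function of the shocks, two periods point identify the aggregate effect and the sign of the ATT. Three periods point identify the ATT if, in addition to such conditions, parallel trends holds in distribution and gains have an independent continuous component.

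**Keywords:** Difference-in-differences, misclassification, average treatment effect on the treated, partial identification, stationarity.

**JEL subject classification:** C14, C21, C23.

## 1. Introduction

A difference-in-differences (DID) comparison needs a group that is known to be untreated. Applied researchers often lack one, because treatment status is self-reported, imputed from a proxy, or coded from an uncertain date. Denteh and Kédagni (2022) show that the resulting bias is not confined to attenuation. Treated units who are recorded as controls enter the DID estimand with a negative weight, so the estimand can have the wrong sign even when trends are parallel.

The available remedies bring in outside information. Denteh and Kédagni use either a known bound on nondifferential errors or several data sources with different error rates. Negi and Negi (2025) use a parametric model of one-sided errors with an exclusion restriction. Augustin, Gutknecht and Liu (2025) confine the errors to the period just before recorded adoption, which leaves some comparison groups clean.

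In this paper, we show that the panel itself can supply the missing information. Most DID studies have several pre-treatment periods and use them to inspect pre-trends. If untreated outcome changes are stationary, these periods also reveal how much of the post-treatment dispersion within a recorded group is due to treatment. We do not assume that the shocks are independent of the gains, so units may differ in volatility, persistence and distributional shape in any way that is related to their gains and to their misclassification. We do exclude gains that depend on the timing of the shocks.

We make four contributions. First, we characterize what stationarity delivers. With $m$ pre-treatment periods, the data identify the first $m$ moments of the sum of the counterfactual trend and the realized gain in each recorded group. Conversely, any two bounded specifications that share these moments are observationally equivalent for some stationary shocks.

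Second, and this is our main result, we find how fast the identified set shrinks with $m$ when most recorded controls are untreated and effects are bounded. The aggregate effect is determined to within $3\pi B/m$, where $B$ bounds the effects. When effects and the treated share are also bounded away from zero, the ATT is determined up to an error that is exponentially small in $m$. We obtain the exact exponent and matching lower bounds. No restriction is placed on false positives or on how the errors depend on gains.

Third, we give conditions for point identification in very short panels. They require a nonnegative conditional characteristic function for the shocks, which holds when a unit's transitory errors are i.i.d. draws from its own distribution. They also limit how the shocks of treated and untreated units may differ.

Finally, for effects bounded away from zero and sub-exponential shocks, we determine the order of the logarithm of the minimax risk for the ATT. It shows that only about $\log n/\log\log n$ pre-treatment periods can be exploited with $n$ units.

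Our work draws on three literatures. In the literature on misclassified regressors, the closest antecedent is Chen, Hu and Lewbel (2008), who dispense with instruments by restricting the third moment of the regression error under nondifferential misclassification. In panel data, stationarity is used for identification by Manski (1987) and Chernozhukov et al. (2013). Moments of random coefficients are studied by Arellano and Bonhomme (2012), Hermann and Holzmann (2021) and Botosaru and Powell (2026). These papers observe the regressor, whereas we do not. In large-scale inference, Jin and Cai (2007) and Kotekal and Gao (2024) locate a null component from the characteristic function of Gaussian data. Our point identification results take that idea to unknown, unit-specific shock distributions. The pairing of Chebyshev polynomials with moment matching follows Wu and Yang (2019), and our moment formula uses the telescoping argument behind the recurrence theorem of Kac (1947).

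Section 2 describes the model and the identified moments. Section 3 contains the bounds, point identification and estimation. Section 4 works through an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. Analytical Framework

We add earlier periods to the model of Denteh and Kédagni (2022). The researcher observes $(Y_{1-m},\dots,Y_0,Y_1,D)$, where $m\ge1$ and

$$
Y_t=Y_t(0)\ \ (t\le 0),\qquad Y_1=Y_1(0)+\tau D^*,\qquad D=D^*(1-\varepsilon)+(1-D^*)\varepsilon .
$$

Here $D^*$ is the true treatment, $D$ is the recorded treatment, $\varepsilon$ indicates misclassification, and $\tau=Y_1(1)-Y_1(0)$ is the gain. Let $p=\mathbb P(D^*=1)>0$. The parameters of interest are

$$
ATT=\mathbb E[\tau\mid D^*=1]\qquad\text{and}\qquad \Gamma=\mathbb E[\tau D^*]=p\cdot ATT .
$$

We call $\Gamma$ the aggregate effect. It has the sign of the ATT, and it determines the ATT when $p$ is known, for instance from administrative totals.

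For $t=2-m,\dots,1$, write

$$
Y_t(0)-Y_{t-1}(0)=\mu_t+Z_t ,
$$

where the $\mu_t$ are unknown constants. We call $\mu\equiv\mu_1$ the counterfactual trend and $Z_t$ the shock.

**Assumption 1 (Stationary changes).** The variables $\tau D^*$ and $Z_t$ have finite $m$-th moments. Conditional on $(\tau D^*,D^*,D)$:

1. each $Z_t$ has mean zero;
2. $(Z_{2-m},\dots,Z_0)$ has the same distribution as $(Z_{3-m},\dots,Z_1)$.

Part 1 is parallel trends given the realized gain. It implies parallel trends in both $D$ and $D^*$. Part 2 allows unrestricted fixed effects, unit roots and unit-specific serial dependence, and it involves no mixing condition. It rules out changes in volatility over time, and it can be tested before treatment. The error $\varepsilon$ may be any function of $\tau$, as in the Roy-type mechanism $\varepsilon=\mathbb 1\{\tau>c\}$ with which Denteh and Kédagni generate sign reversals.

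**Assumption 2 (Most recorded controls are untreated).** $\mathbb P(D=0)>0$ and $\mathbb P(D^*=1\mid D=0)\le\kappa$ for some $\kappa\in(0,1/2)$.

We allow $\mathbb P(D=1)=0$. If the recording errors depend on the shocks, the researcher can therefore discard the recorded treatment and set $D\equiv0$. The upper bounds below then apply under any misclassification whatsoever, provided that $p\le\kappa$.

### 2.1. The Identified Moments

Define $V=\mu+\tau D^*$, the change that a unit would display in period 1 without its shock. Untreated units have $V=\mu$. The DID estimand and the aggregate effect are

$$
\theta_{DID}=\mathbb E[V\mid D=1]-\mathbb E[V\mid D=0],\qquad \Gamma=\mathbb E[V]-\mu .
$$

To recover the ATT, we need the location of the untreated atom of $V$ and its mass.

Let $X_1=\Delta Y_1$, and let $X_t=\Delta Y_t-\mathbb E[\Delta Y_t]$ for $t\le0$. Define polynomials $S_k$ in these variables by

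$$
\sum_{k\ge0}S_k\frac{s^k}{k!}
=e^{sX_1}\Bigg[1+\sum_{r=1}^{m-1}\big(1+sX_{1-r}-e^{sX_{1-r}}\big)\prod_{t=2-r}^{0}\big(1-e^{sX_t}\big)\Bigg],
\tag{2.1}
$$

where an empty product equals one. For $k\le m$, the statistic $S_k$ uses only the last $k$ pre-treatment periods. The first three are

$$
S_1=X_1,\qquad S_2=X_1^2-X_0^2,\qquad S_3=X_1^3-3X_1X_0^2-X_0^3+3X_0X_{-1}^2 .
$$

**Proposition 1.** *Under Assumption 1, $\mathbb E[V^k\mid D]=\mathbb E[S_k\mid D]$ for $k=1,\dots,m$.*

Two pre-treatment periods already give a usable check on the sign of a DID estimate.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $m\ge2$ and $\mathbb P(D=1)>0$. Let $\sigma_0^2=\operatorname{Var}(\Delta Y_1\mid D=0)-\operatorname{Var}(\Delta Y_0\mid D=0)$. Then*

$$
\big|\Gamma-\mathbb P(D=1)\,\theta_{DID}\big|\le\sigma_0\sqrt{\kappa/(1-\kappa)} .
$$

*In particular, $\theta_{DID}$ has the sign of the ATT whenever $\mathbb P(D=1)\,|\theta_{DID}|>\sigma_0$.*

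Hidden treated units can thus reverse the sign only by raising the variance of outcome changes among the recorded controls.

### 2.2. The Limits of Stationarity

We call a value of $\mu$ together with a distribution of $(\tau,D^*,D)$ a *specification*. A *structure* completes a specification with a joint distribution for the untreated outcomes.

**Proposition 2.** *Take two specifications under which $V$ lies in a compact interval $I$. They can be completed to structures that satisfy Assumption 1 and generate the same distribution of the data if and only if they agree on $\mathbb P(D=1)$ and on $\mathbb E[V^k\mid D]$ for $k\le m$. When they agree, the shocks can be taken to be the differences of a conditionally exchangeable vector with entries in $I$.*

The $m$ moments in Proposition 1 are therefore all that stationarity guarantees. Strengthening stationarity to exchangeability would not add any.

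## 3. Bounding the treatment effect using pre-treatment periods

### 3.1. The Width of the Identified Set

Fix $B>0$, $\kappa\in(0,1/2)$ and $p_0\in(0,1/4]$. Let $\mathcal M$ be the class of structures that satisfy Assumptions 1 and 2, have $p\ge p_0$, and have $|\tau|\le B$ for treated units. For a parameter $\beta$ and a subclass of $\mathcal M$, let $w_m(\beta)$ be the supremum of $|\beta-\beta'|$ over pairs of structures in the subclass that generate the same distribution of the data. This is the worst-case width of the identified set.

The *moment bounds* for $\beta$ collect its values over all specifications in the subclass that reproduce $\mathbb P(D=1)$ and the moments in Proposition 1. They contain the identified set. For each trial value of $\mu$, the range of $p$ is found by a linear program over distributions.

**Theorem 1.** *The following hold for all $m\ge1$, with positive constants $c$ and $C$ that do not depend on $m$.*

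*(i) Bounded effects. In $\mathcal M$,*

$$
\frac{\kappa B}{3m}\le w_m(\Gamma)\le\frac{3\pi B}{m}.
$$

*(ii) Few small effects. Fix $L\ge2$. In the subclass where $\mathbb P(|\tau|\le x\mid D^*=1)\le Lx/B$ for all $x\ge0$,*

$$
c/m\le w_m(ATT)\le C/m .
$$

*(iii) Effects bounded away from zero. Fix $b\in(0,B)$. In the subclass where treated units have $|\tau|\ge b$,*

$$
c\,\rho_2^{-m}\le w_m(ATT)\le C\rho_2^{-m},\qquad \rho_2=\sqrt{\frac{B+b}{B-b}} .
$$

*(iv) Effects of known sign. In the subclass where treated units have $\tau\ge b$,*

$$
c\,\rho_1^{-m}\le w_m(ATT)\le Cm\,\rho_1^{-m},\qquad \rho_1=\frac{\sqrt B+\sqrt b}{\sqrt B-\sqrt b}.
$$

*Each upper bound also holds for the width of the moment bounds.*

Theorem 1 shows that the ambiguity caused by misclassification vanishes as pre-treatment periods accumulate, although the error rates are unknown and the errors may be differential. If effects are positive and differ by at most a factor of four, then $\rho_1=3$, so each added period cuts the worst-case width by about two thirds. This does not come from learning who is treated. There is one post-treatment observation per unit, and an individual's status generally remains uncertain however large $m$ is.

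The lower bounds concern the worst case. At a particular distribution of the data, the identified set may be smaller than the moment bounds, and we do not characterize it.

The theorem also applies to later dates and to staggered adoption with unknown timing. Suppose that nobody is treated before period 1, and let $D^*$ and $\tau$ refer to period $H$. If Assumption 1 extends through period $H$, keeping every $H$-th period gives our model with $1+\lfloor(m-1)/H\rfloor$ pre-treatment periods.

Conditioning on the gain in Assumption 1 cannot be dropped. Let the $Z_t$ be i.i.d. with Laplace density $f(z)=e^{-|z|}/2$, independent of $(D^*,D)$. For $0<h<-\log(1-\kappa)$,

$$
f=(1-\kappa)f(\cdot-h)+\kappa g \tag{3.1}
$$

for a density $g$ with $g/f$ bounded above and away from zero. A clean control group with trend $0$ then looks exactly like a group with trend $h$ in which a share $\kappa$ is treated and has $\Delta Y_1\sim g$. The quantile map from $f$ to $g$ produces such gains as a bounded function of $Z_1$. No number of pre-treatment periods separates the two cases.

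### 3.2. Point Identification

The constructions behind the lower bounds give treated and untreated units different shock distributions. We now limit that difference, while still allowing the shock distribution to depend on the gain. Assumption 1 is not needed in this subsection. We assume only that $\mathbb E|\tau|<\infty$ and $\mathbb E[Z_t]=0$.

**Assumption 3 (Nonnegative characteristic function).** $\mathbb E[e^{isZ_1}\mid\tau,D^*,D]$ is real and nonnegative for all $s$.

Differencing often produces this property. If $Z_1=u_1-u_0$, and $u_0,u_1$ are i.i.d. given a latent type that determines $(\tau,D^*,D)$, then the characteristic function given the type is a squared modulus. The assumption also covers centered normal shocks with unit-specific variances.

**Assumption 4 (Misclassified controls are not much quieter).** $\mathbb P(D=0)>0$ and, for some $\kappa<1/2$ and all $s$,

$$
\mathbb E[D^*\cos(sZ_1)\mid D=0]\le\kappa\,\mathbb E[\cos(sZ_1)\mid D=0].
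$$

At $s=0$ this is Assumption 2. Given Assumptions 2 and 3, it holds if $Z_1$ is independent of $D^*$ among recorded controls. It also holds if the shock distribution is determined by a trait $\xi$, has a nonnegative characteristic function, and $\mathbb P(D^*=1\mid\xi,D=0)\le\kappa$.

**Theorem 2.**

*(i) Two periods. Suppose that Assumptions 3 and 4 hold, and that the characteristic function of $\Delta Y_1$ given $D=0$ vanishes on no interval. Then $\mu$ is the only number $a$ such that*

$$
\mathbb E[\cos\{s(\Delta Y_1-a)\}\mid D=0]\ge0\quad\text{for all }s. \tag{3.2}
$$

*Hence $\Gamma=\mathbb E[\Delta Y_1]-\mu$ and the sign of the ATT are point identified.*

*(ii) Three periods. Let $m\ge2$ and $p<1$. Suppose that:*

- *$Z_0$ and $Z_1$ have the same distribution, whose characteristic function vanishes on no interval;*
- *$Z_1$ is independent of $D^*$;*
- *$\tau=\tau_1+\zeta$, where $\zeta$ has a density and is independent of $(\tau_1,D^*,Z_1)$;*
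- *$\mathbb E[e^{isZ_1}\mid\tau_1,D^*]$ is real and nonnegative for all $s$.*

*Then the ATT is point identified, with no restriction on $D$.*

Part (i) works in the original two-period design and needs no bound on the effects. It identifies

$$
\mathbb E[\Delta Y_1\mid D=1]-\mu=\mathbb P(\varepsilon=0\mid D=1)\,\mathbb E[\tau\mid D^*=1,\varepsilon=0].
$$

This is the decomposition in Proposition 1 of Denteh and Kédagni with the negatively weighted term removed.

Assumption 2 cannot replace Assumption 4. In (3.1), give the treated controls $Z_1=0$ and let $h+\tau$ have density $g$. Assumptions 2 and 3 hold, yet the trends $0$ and $h$ are indistinguishable from $\Delta Y_1$.

### 3.3. Estimation

For fixed $k\le m$ and with finite moments of order $2k$, the sample analogues of $\mathbb E[S_j\mid D]$, $j\le k$, are smooth functions of sample moments and are asymptotically normal. Taking the union of the moment bounds over a confidence region for these moments and $\mathbb P(D=1)$ gives a confidence set for the ATT.

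The inequalities (3.2) allow finite-sample inference. Take $n_0$ recorded controls and a fixed set of $J$ frequencies, and keep each $a$ whose sample means in (3.2) are all at least $-\sqrt{2\log(J/\alpha)/n_0}$. By Hoeffding's inequality, this set covers $\mu$ with probability at least $1-\alpha$.

High-order moments are noisy, and the next result quantifies the cost.

**Proposition 3.** *Consider $n$ i.i.d. units from the class in Theorem 1(iii), with the added restrictions $\mathbb P(D=0)\ge p_0$, $|\mu|\le B$ and $\mathbb E[e^{|Z_t|/B}]\le8$. Let $\ell=\min\{m,\log n/\log\log n\}$. There are positive constants $c$ and $C$ such that, for all large $n$ and all $m$,*

$$
c\,e^{-C\ell}\le\inf_{\widehat{ATT}}\ \sup\ \mathbb E\big|\widehat{ATT}-ATT\big|\le C e^{-c\ell},
$$

*where the supremum is over the class.*

With enough pre-treatment periods, the risk falls faster than any power of $1/\log n$ but more slowly than any power of $1/n$. The part of the lower bound that depends on $n$ already holds for i.i.d. normal shocks that are independent of everything else.

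## 4. Numerical Illustration

Let half of the population be recorded as treated, and let all of these units be treated with $\tau=1$. Among the recorded controls, one quarter are treated with $\tau=6$. The shocks are any that satisfy Assumption 1. Then $\theta_{DID}=-1/2$, while $p=5/8$, $\Gamma=5/4$ and $ATT=2$. Pre-trends are exactly parallel, so the usual diagnostic gives no warning.

With two pre-treatment periods, the researcher finds $\sigma_0^2=27/4$. Even with $\kappa=1/4$, Corollary 1 gives $\Gamma\in[-7/4,\,5/4]$, so it does not certify the negative sign.

With four pre-treatment periods, the identified moments imply

$$
\mathbb E[(V-\mu)^2(V-\mu-6)^2\mid D=0]=0,\qquad \mathbb E[(V-\mu-1)^2\mid D=1]=0 .
$$

Any specification that reproduces these moments has the same distribution of $(V,D)$. Assumption 2 singles out the atom of mass $3/4$ as the trend. If treated units are known to have nonzero effects, the ATT is point identified and equals 2.

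## 5. Conclusion

When shocks are stationary given the gain and most recorded controls are untreated, pre-treatment outcomes limit the damage done by misclassification. Each period identifies one more moment of the realized gain plus the trend, and in the worst case nothing more. For bounded effects, the identified set for the aggregate effect shrinks at rate $1/m$. When effects and the treated share are bounded away from zero, the set for the ATT shrinks geometrically. These results require panel data and a stable shock distribution. Extending them to repeated cross-sections and to volatility that changes over time remains open.

## Appendix A. Proofs of the main results

Throughout, $\delta_v$ is a point mass, $T_j$ is the Chebyshev polynomial of degree $j$, and $\mathbb E_d$ denotes expectation given $D=d$. The constants $c$ and $C$ may change from line to line.

### A.1. Proof of Proposition 1

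By Assumption 1, $X_t=Z_t$ for $t\le0$ and $X_1=V+Z_1$. We work with formal power series in $s$, truncated after $s^m$. Every coefficient is then a polynomial of degree at most $m$ in $(V,Z)$, so it is integrable. Put

$$
\alpha_t=1-e^{sZ_t},\qquad \beta_t=1+sZ_t-e^{sZ_t},\qquad R_r=\mathbb E_d\Big[e^{sV}\beta_{2-r}\prod_{t=3-r}^{1}\alpha_t\Big]\quad(1\le r\le m).
$$

Since $1=e^{sZ_1}+\alpha_1$ and $\mathbb E[Z_1\mid V,D]=0$,

$$
\mathbb E_d[e^{sV}]=\mathbb E_d[e^{sX_1}]+\mathbb E_d[e^{sV}\alpha_1]=\mathbb E_d[e^{sX_1}]+R_1 .
$$

For $r\le m-1$, stationarity given $(V,D)$ lets us move every shock in $R_r$ back one period. Inserting $1=e^{sZ_1}+\alpha_1$ again gives

$$
R_r=\mathbb E_d\Big[e^{sV}\beta_{1-r}\prod_{t=2-r}^{0}\alpha_t\Big]
=\mathbb E_d\Big[e^{sX_1}\beta_{1-r}\prod_{t=2-r}^{0}\alpha_t\Big]+R_{r+1}.
$$

Summing over $r$ shows that $\mathbb E_d[e^{sV}]$ equals the expectation of (2.1) plus $R_m$. Each $\alpha_t$ is divisible by $s$ and each $\beta_t$ by $s^2$, so $R_m$ is divisible by $s^{m+1}$. Comparing coefficients completes the proof. ∎

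### A.2. Proof of Corollary 1

Let $W=\tau D^*$. Proposition 1 and $\mathbb E_0[X_0]=0$ give $\operatorname{Var}(W\mid D=0)=\sigma_0^2$. By the Cauchy–Schwarz inequality,

$$
(\mathbb E_0W)^2\le\kappa\,\mathbb E_0[W^2]=\kappa\{\sigma_0^2+(\mathbb E_0W)^2\}.
$$

Rearrange, and use $\Gamma=\mathbb P(D=1)\theta_{DID}+\mathbb E_0W$. ∎

### A.3. Proof of Proposition 2

Necessity follows from Proposition 1. For sufficiency, let $N=m+1$ and let $e_N$ be the last unit vector of $\mathbb R^N$. We prove the following claim.

*Claim. If distributions $\nu$ and $\nu'$ on $I$ share their first $m$ moments, there are pairs $(V,U)$ and $(V',U')$ in $I\times I^N$ such that $V\sim\nu$, $V'\sim\nu'$, the vector $U$ is exchangeable given $V$, the vector $U'$ is exchangeable given $V'$, and $U+Ve_N$ has the same distribution as $U'+V'e_N$.*

Given the claim, apply it in each recorded group. Draw $U$ given $(V,D)$, independently of the remaining variables. Index its entries by $1-m,\dots,1$, and set $Y_t(0)=U_t$ for $t\le0$ and $Y_1(0)=\mu+U_1$. Assumption 1 holds by exchangeability, and the observed outcome vector is $U+Ve_N$. Doing the same for the second specification proves the proposition.

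*Step 1: an identity.* For $w\in\mathbb R^N$ with distinct entries, let $G_w$ be the distribution of the diagonal of $O\operatorname{diag}(w)O^*$, where $O$ is a Haar-distributed unitary matrix. This distribution is exchangeable, and each coordinate is a convex combination of the entries of $w$. Let $\operatorname{Van}(w)=\prod_{j<l}(w_l-w_j)$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for $r$ with distinct entries, the characteristic function of $G_w$ is

$$
\widehat G_w(r)=K_N\,\frac{\det[e^{ir_tw_l}]_{t,l}}{\operatorname{Van}(r)\operatorname{Van}(w)},
$$

where $K_N$ depends only on $N$.

Now take $N+1$ points $v_0<\dots<v_N$, and let $v_{-j}$ omit $v_j$. The divided-difference weights

$$
\gamma_j=\prod_{l\ne j}(v_j-v_l)^{-1}=(-1)^{N-j}\frac{\operatorname{Van}(v_{-j})}{\operatorname{Van}(v)}
$$

alternate in sign, and $\sum_j\gamma_j\delta_{v_j}$ annihilates polynomials of degree at most $m$. We have

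$$
\sum_{j}\gamma_je^{ir_Nv_j}\widehat G_{v_{-j}}(r)
=\frac{K_N}{\operatorname{Van}(r)\operatorname{Van}(v)}\sum_j(-1)^{N-j}e^{ir_Nv_j}\det[e^{ir_tv_l}]_{t,\,l\ne j}=0 .
\tag{A.1}
$$

The last sum vanishes because it is the Laplace expansion of a determinant of order $N+1$ whose last two rows are equal. By continuity, the left side vanishes for all $r$. So if an atom at $v_j$ of mass $|\gamma_j|$ is given $U\sim G_{v_{-j}}$, the atoms with $\gamma_j>0$ and those with $\gamma_j<0$ induce the same measure for $U+Ve_N$.

*Step 2: finite supports.* Suppose that $\sigma=\nu-\nu'$ is nonzero and finitely supported. It has at least $m+1$ sign changes. Otherwise some polynomial of degree at most $m$ would have the sign of $\sigma$ at every atom, and hence a positive integral.

Choose $m+2$ atoms of alternating sign. Subtract from $\sigma$ the largest multiple of their divided-difference measure, taken with matching signs, that reverses no sign. The remainder still annihilates polynomials of degree at most $m$, and it has fewer atoms. By induction, $\sigma$ is a finite sum of multiples of divided-difference measures whose signs agree with those of $\sigma$.

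The positive parts of these terms add up to $\sigma^+$, and the negative parts add up to $\sigma^-$. Attach vectors $U$ to them as in Step 1. On the common part $\nu\wedge\nu'$, set $U=(V,\dots,V)$. By (A.1), this proves the claim for finitely supported $\nu$ and $\nu'$.

*Step 3: general supports.* By Carathéodory's theorem, for each $k\ge m$ there are finitely supported distributions on $I$ that match the first $k$ moments of $\nu$ and of $\nu'$. They converge weakly to $\nu$ and $\nu'$ as $k\to\infty$. The joint distributions from Step 2 live on the compact set $I^{N+1}$, so they converge along a subsequence. Invariance under permutations of $U$ and equality of the distributions of $U+Ve_N$ both survive the limit. ∎

### A.4. Proof of Theorem 1: upper bounds

Take two specifications in the relevant class that share $\mathbb P(D=1)$ and the first $m$ conditional moments of $V$. Primes refer to the second. Every polynomial of degree at most $m$ has the same mean under both, within each group and overall. Translating $V$ and $V'$ by the same amount, we may assume that $\mu=0$ and $\mu'=h$. Then $\Gamma-\Gamma'=h$ and

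$$
|ATT-ATT'|\le\frac{|h|+B|p-p'|}{p_0}. \tag{A.2}
$$

Since $|ATT-ATT'|\le2B$, it suffices to prove parts (ii)–(iv) for large $m$.

*Step 1: part (i).* Equality of means among recorded controls gives $|h|\le2\kappa B<B$. Hence $V-h/2$ and $V'-h/2$ lie in $[-R,R]$, where $R=3B/2$. Let $k$ be the largest odd integer not exceeding $m$, so that $k\ge m/2$.

Suppose that $|h|\ge2R\sin(\pi/2k)$, and put $R'=|h|/\{2\sin(\pi/2k)\}\ge R$. Then

$$
f(v)=\sin\Big(k\arcsin\frac{v-h/2}{R'}\Big)
$$

is a polynomial of degree $k$. It satisfies $|f|\le1$ on both supports, and $f(0)=-f(h)\in\{-1,1\}$. Assumption 2 gives

$$
f(0)\,\mathbb E_0f(V)\ge1-2\kappa>0,\qquad f(0)\,\mathbb E_0'f(V')\le-(1-2\kappa)<0,
$$

which is a contradiction. Therefore $|h|<3B\sin(\pi/2k)\le3\pi B/m$.

*Step 2: part (ii).* Let $k$ now be the largest odd integer not exceeding $m/\pi$, and let

$$
f(x)=\Big\{\frac{\sin(k\arcsin(x/R))}{kx/R}\Big\}^2 .
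$$

This is an even polynomial of degree $2k-2\le m$, with $0\le f(x)\le\min\{1,R^2/(kx)^2\}$ on $[-R,R]$. By Step 1, $k|h|/(2R)\le1$. The inequalities $y\le\arcsin y\le\pi y/2$ on $[0,1]$ and $\sin y\ge2y/\pi$ on $[0,\pi/2]$ then give $f(h/2)\ge4/\pi^2$.

Evaluate $f$ at $V-h/2$ and at $V'-h/2$. Untreated units contribute $f(h/2)$ under both specifications. For treated units the argument is $\tau\mp h/2$, and under either specification

$$
\mathbb E[f(\tau\mp h/2)\mid D^*=1]\le\int_0^1\frac LB\Big(\frac{R}{k\sqrt u}+\frac{|h|}2\Big)du\le\frac Cm .
$$

Equating the two overall means gives $|p-p'|\le C/m$, and (A.2) applies.

*Step 3: parts (iii) and (iv).* Set $q=2$ for part (iii) and $q=1$ for part (iv). Let $\eta=3\pi B/m$, which bounds $|h|$, and take $m$ so large that $\eta\le b/4$. Put $b_m=b-\eta$, $B_m=B+\eta$, $j=\lfloor(m-1)/q\rfloor$, and

$$
z(v)=\frac{B_m^q+b_m^q-2v^q}{B_m^q-b_m^q},\qquad Q(v)=T_j(z(v)).
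$$

At the values of $V$ and $V'$ taken by treated units, $|z|\le1$, so $|Q|\le1$.

Let $z_0=(B^q+b^q)/(B^q-b^q)>1$, and note that $\exp(\operatorname{arccosh}z_0)=\rho_q^{\,q}$. For $|v|\le\eta$ we have $z(v)=z_0+O(1/m)$ and $Q(v)=\cosh(j\operatorname{arccosh}z(v))$. It follows that

$$
Q(v)\ge c\rho_q^m,\qquad |(\log Q)'(v)|\le Cm|v|^{q-1}\le Cm^{2-q}\qquad(|v|\le\eta). \tag{A.3}
$$

The polynomial $vQ(v)$ has degree at most $m$. Equating its means among recorded controls gives

$$
(1-\kappa)\,|h|\,Q(h)\le2\kappa B_m ,
$$

so $|h|\le C\rho_q^{-m}$. Equating the overall means of $Q$ gives

$$
|(1-p)Q(0)-(1-p')Q(h)|\le2 .
$$

Combining this with (A.3),

$$
|p-p'|\le\frac2{Q(0)}+\Big|\frac{Q(h)}{Q(0)}-1\Big|\le Cm^{2-q}\rho_q^{-m}.
$$

Inequality (A.2) completes the proof. ∎

### A.5. Proof of Theorem 1: lower bounds

By Proposition 2, it suffices to exhibit two specifications in the class with the same first $m$ conditional moments. We take $\mathbb P(D=1)=1/2$ throughout.

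*Part (i).* Let $h=\kappa B/(3m)$, and let $\|f\|$ be the supremum norm on $[-B/2,B/2]$. For a polynomial $f$ of degree at most $m$, Bernstein's inequality states that $|f'(v)|\le m\|f\|/\sqrt{B^2/4-v^2}$. Hence

$$
|f(h)-f(0)|\le3mh\|f\|/B=\kappa\|f\|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on that interval, of total variation at most $\kappa$, with $\int f\,d\sigma=f(h)-f(0)$ for all such $f$. Taking $f=1$ shows that $\sigma^+$ and $\sigma^-$ have the same mass $u\le\kappa/2$.

Let $r=\kappa-(1-\kappa)u\ge0$. Among recorded controls, give $V$ and $V'$ the distributions

$$
(1-\kappa)\delta_0+\big[(1-\kappa)\sigma^++r\delta_{B/2}\big]
\quad\text{and}\quad
(1-\kappa)\delta_h+\big[(1-\kappa)\sigma^-+r\delta_{B/2}\big].
$$

The bracketed parts have mass $\kappa$ and consist of treated units. The trends are $\mu=0$ and $\mu'=h$. Let all recorded treated units be treated, with $V=V'=B/2$. The moments agree, both specifications satisfy the restrictions of $\mathcal M$, and $\Gamma-\Gamma'=h$.

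*A common construction for parts (ii)–(iv).* Suppose that $\nu$ and $\nu'$ are distributions on $[-B,B]$ with the same first $m$ moments and a nonnegative mean, and that $\nu(\{0\})=\eta$ and $\nu'(\{0\})=0$. Set $\mu=\mu'=0$, and let all recorded controls be untreated. Among the recorded treated, let

$$
V\sim\tfrac12(\nu+\delta_B),\qquad V'\sim\tfrac12(\nu'+\delta_B),
$$

and call a unit treated when its value is nonzero. Both treated shares are at least $1/4$. The common mean of $V$ and $V'$ in this group is at least $B/2$, so

$$
ATT-ATT'\ge\frac B2\Big(\frac1{1-\eta/2}-1\Big)\ge\frac{B\eta}4. \tag{A.4}
$$

*Part (ii).* Let $\nu'$ be the arcsine distribution on $[-B,B]$, and let

$$
K(v)=1+2\sum_{k=1}^mT_k(0)T_k(v/B).
$$

Then $|K|\le2m+1$. By orthogonality, $\int fK\,d\nu'=f(0)$ for every polynomial $f$ of degree at most $m$. With $\eta=1/(2m+1)$, the measure $\nu=\eta\delta_0+(1-\eta K)\nu'$ is therefore a distribution with the same first $m$ moments as $\nu'$.

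We have $\nu'([-x,x])\le x/B$ and $1-\eta K\le2$. So $\mathbb P(|\tau|\le x\mid D^*=1)\le2x/B$ under both specifications, and (A.4) gives the bound.

*Parts (iii) and (iv).* Let $q$ and $z_0$ be as in Step 3 above, and let $j=\lfloor m/q\rfloor$. Let $s_0,\dots,s_j$ be the extremal points of $T_j$ transplanted to $[b^q,B^q]$; if $j=0$, take any point of that interval. Let $\lambda_i$ be the value at zero of the $i$-th Lagrange polynomial for these points. The $\lambda_i$ alternate in sign. Interpolating the constant one and the transplanted $T_j$ gives

$$
\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|=T_j(z_0)\le\rho_q^m .
$$

Put $\chi_i=\delta_{s_i}$ if $q=1$, and $\chi_i=(\delta_{\sqrt{s_i}}+\delta_{-\sqrt{s_i}})/2$ if $q=2$. The signed measure $\delta_0-\sum_i\lambda_i\chi_i$ annihilates all polynomials of degree at most $m$. Its positive and negative parts each have mass $\{T_j(z_0)+1\}/2$.

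Normalize these parts to obtain $\nu$ and $\nu'$. They have a nonnegative mean, and their nonzero values satisfy the restriction on $\tau$. Finally, $\eta=2/\{T_j(z_0)+1\}\ge\rho_q^{-m}$, so (A.4) gives the bound. ∎

### A.6. Proof of Theorem 2

*Part (i).* Let $\phi(s)=\mathbb E[e^{isZ_1}\mid\tau,D^*,D]\ge0$, and define

$$
\Psi(s)=\mathbb E_0\big[e^{is(\Delta Y_1-\mu)}\big]=\mathbb E_0[(1-D^*)\phi(s)]+\mathbb E_0[D^*e^{is\tau}\phi(s)].
$$

Assumption 4 says that $\mathbb E_0[D^*\phi(s)]\le\kappa\,\mathbb E_0[\phi(s)]$. Hence

$$
\operatorname{Re}\Psi(s)\ge(1-2\kappa)\,\mathbb E_0[\phi(s)]\ge(1-2\kappa)|\Psi(s)|,
$$

so $\mu$ satisfies (3.2). For $a\ne\mu$, the left side of (3.2) equals

$$
\operatorname{Re}\{e^{-is(a-\mu)}\Psi(s)\}\le-\big\{1-2\kappa-|1+e^{-is(a-\mu)}|\big\}\,|\Psi(s)| .
$$

The term in braces on the right is positive on an interval around $s=\pi/|a-\mu|$, and $\Psi$ is nonzero somewhere on that interval. So $a$ violates (3.2).

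*Part (ii).* The characteristic function $\bar\phi$ of $Z_1$ is identified, because it is that of $\Delta Y_0-\mathbb E[\Delta Y_0]$. It is positive on a dense set $\mathcal S$. Let $\phi_1(s)=\mathbb E[e^{isZ_1}\mid\tau_1,D^*]\ge0$. Since $Z_1$ is independent of $D^*$, we have $\mathbb E[D^*\phi_1(s)]=p\,\bar\phi(s)$ and

$$
\mathbb E[e^{is\Delta Y_1}]=e^{is\mu}\Big\{(1-p)\bar\phi(s)+\mathbb E[e^{is\zeta}]\,\mathbb E[D^*e^{is\tau_1}\phi_1(s)]\Big\}.
$$

The second term in braces has modulus at most $p\,\bar\phi(s)\,|\mathbb E[e^{is\zeta}]|$. By the Riemann–Lebesgue lemma,

$$
\frac{\mathbb E[e^{is\Delta Y_1}]}{\bar\phi(s)}=e^{is\mu}\{1-p+o(1)\}\qquad\text{as }s\to\infty\text{ in }\mathcal S .
$$

The modulus identifies $p$. If $\mu'$ also fits the data, then $e^{is(\mu-\mu')}\to1$ along the dense set $\mathcal S$, which forces $\mu'=\mu$. Hence $ATT=(\mathbb E[\Delta Y_1]-\mu)/p$ is identified. ∎

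### A.7. Proof of Proposition 3

Rescale so that $B=1$.

*Lower bound.* The observationally equivalent structures used for Theorem 1(iii) have $|Z_t|\le2$, so they belong to the present class. The risk is therefore at least $c\rho_2^{-m}$.

Next, take the two specifications from that proof with $m$ replaced by $k=\lceil4\log n/\log\log n\rceil$. Add i.i.d. standard normal shocks that are independent of everything else, and set $Y_{1-m}=0$. The data differ only through the distribution of $\Delta Y_1$ given $D=1$.

Expand the two normal mixtures in Hermite polynomials $He_j$. The first $k$ moments of the mixing distributions agree, and $\mathbb E|He_j(Z_1)|\le\sqrt{j!}$. So the $L^1$ distance between the mixtures is at most $\sum_{j>k}2/\sqrt{j!}=o(1/n)$. The two $n$-sample distributions then have total variation distance tending to zero, and the two-point bound gives a risk of at least $c\rho_2^{-k}$. The two bounds together give $ce^{-C\ell}$.

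*Upper bound.* Let $k=\min\{m,\lfloor\log n/(16\log\log n)\rfloor\}$. Let $\vartheta$ be the vector of moments $\mathbb E[V^j\mathbb 1\{D=d\}]$ for $0\le j\le k$ and $d\in\{0,1\}$. Estimate it by the sample means of $S_j\mathbb 1\{D=d\}$, with the pre-treatment changes centered at their sample means.

By (2.1), the absolute values of the coefficients of $S_j$ sum to at most $j!$ times the coefficient of $s^j$ in $e^s/(2-e^s)$. Evaluating this series at $s=1/2$ bounds the sum by $5\cdot2^jj!$.

Every $X_t$, and every sample mean $\bar Z_t$, has $L^{2k}$ norm at most $Ck$, and $\|\bar Z_t\|_2\le Cn^{-1/2}$. By Hölder's inequality, the mean of each monomial is estimated with expected absolute error at most $(Ck)^kn^{-1/2}$. Hence, for large $n$,

$$
\mathbb E\|\widehat\vartheta-\vartheta\|_\infty\le(Ck)^{2k}n^{-1/2}\le n^{-3/8}.
$$

Fix finitely many specifications in the class whose moment vectors form an $n^{-1/4}$-net of all attainable ones. Report the ATT of the specification whose vector is closest to $\widehat\vartheta$. By Markov's inequality, with probability at least $1-n^{-1/8}$ its vector is within $3n^{-1/4}$ of the true one.

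On that event, repeat Steps 1 and 3 of Section A.4 with $k$ in place of $m$. Each polynomial used there has degree at most $k$ and is bounded by $C^k$ on $[-2,2]$, so its coefficients are bounded by $C^k$. Since $\mathbb P(D=0)\ge p_0$, each equality of means now holds up to an error of $C^kn^{-1/4}\le n^{-1/8}$.

For large $n$, this error leaves the strict inequalities in Step 1 intact and changes only the constants in Step 3. The estimation error on this event is therefore at most $C\rho_2^{-k}+Cn^{-1/8}$, and it is at most 2 otherwise. The risk is thus at most $Ce^{-c\ell}$. ∎
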